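# A Short Convergence Proof for an Inertial Subgradient Projection Algorithm for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We give a short, self-contained proof of Van Thang's (2023) weak convergence theorem for an inertial subgradient projection algorithm in a real Hilbert space. The hypotheses are the original ones. A solution exists, and the bifunction is pseudomonotone, sequentially weakly upper semicontinuous in its first argument, and convex and subdifferentiable in its second, with a Hausdorff–Lipschitz diagonal subdifferential. One scalar lemma controls the stepsizes, the inertia and the residuals. One inequality yields both the descent estimate and the optimality of weak cluster points. We read the stepsize rule as the original proof does, which means correcting a misprint and taking its parameter $\nu$ in $(0,1)$. Examples show that the theorem is false without these two conventions.

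**Keywords:** *equilibrium problem, pseudomonotone bifunction, projection and contraction, self-adaptive stepsize, inertia, weak convergence*

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem (Blum & Oettli, 1994):

$$\text{find } p\in C \text{ such that } f(p,x)\ge 0\quad\forall x\in C. \tag{EPs}$$

Its solution set is written $Sol(EPs)$. For $f(x,y)=\langle F(x),y-x\rangle$ it is a variational inequality, to which the extragradient method of Korpelevich (1977) applies. Sun (1996) and He (1997) gave the second step of that method an optimized length, which produced the projection and contraction method (see also Cai et al., 2014). Dong, Cho, Zhong and Rassias (2018) studied inertial projection and contraction methods, and Liu and Yang (2020) used self-adaptive stepsizes that may grow by summable amounts. Building on Van Thang (2022), Van Thang (2023) combined these devices for (EPs) and proved weak convergence under conditions (M1)–(M4) below.

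The proofs we know for such methods bound the search direction by several separate estimates. See (16)–(17) in Van Thang (2023) and, for related algorithms, Lemma 3.2 and (37) in Dong, Jiang and Gibali (2018) and (4.17)–(4.26) in Singh and Chandok (2026). The two inertial papers among these also treat the stepsizes, the distances to a solution and the residuals by separate arguments, and they quote an inertial lemma and Opial's lemma.

Our aim is a simpler proof of Theorem 5 of Van Thang (2023), with the stepsize rule read as in Remark 3(i). It makes three economies.

1. The upper and lower estimates of the search direction are replaced by $(s-t)^2\ge0$.
2. One scalar lemma gives the convergence of the stepsizes, of the distances and of the residuals.
3. The first projection is examined once, in (7). That inequality serves both for descent and for passing to the limit.

No convergence lemma is quoted. The contribution is this arrangement, and the tools are classical. Lemma 2 is a variant of the argument of Alvarez and Attouch (2001). The chain (9)–(10) is the usual projection and contraction estimate (compare Dong, Jiang & Gibali, 2018, Lemma 3.3). We recall the identity in (8) from the work of He and his coauthors, where it shows that the optimal step exceeds $1/2$ (Cai et al., 2014). The last paragraph of the main proof is the argument of Opial (1967).

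Section 2 contains the scalar lemma, and Section 3 the algorithm and its convergence. The examples in Section 4 justify our reading of the stepsize rule.

## 2. Preliminaries

We use three textbook facts (Bauschke & Combettes, 2011). Bounded sequences in $H$ have weakly convergent subsequences, the set $C$ is weakly closed, and the metric projection $\Pi_C$ satisfies

$$\langle a-\Pi_C(a),\,x-\Pi_C(a)\rangle\le0\qquad\forall a\in H,\ x\in C. \tag{1}$$

Weak convergence is written $\rightharpoonup$, and $\rho$ is the Hausdorff distance. We write $\partial_2f(x,x)$ for the subdifferential of $f(x,\cdot)$ at $x$. Thus every $u\in\partial_2f(x,x)$ satisfies

$$\langle u,z-x\rangle\le f(x,z)\qquad\forall z\in C. \tag{2}$$

Only (2) is used, so the subdifferential may be taken relative to either $C$ or $H$.

**Definition 1.** The bifunction $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. A function $g:H\to\mathbb R$ is *sequentially weakly upper semicontinuous* if $x^n\rightharpoonup x$ implies $\limsup_n g(x^n)\le g(x)$.

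**Lemma 2.** *Let $0\le\alpha_n\le\alpha<1$. Let $a_n,b_n,\varepsilon_n$ be nonnegative, with $\sum\varepsilon_n<\infty$ and*

$$a_{n+1}+b_n\le a_n+\alpha_n(a_n-a_{n-1})+\varepsilon_n\qquad\forall n\ge N.$$

*Then $\{a_n\}$ converges and $b_n\to0$.*

*Proof.* Put $e_N=|a_N-a_{N-1}|$ and $e_{n+1}=\alpha e_n+\varepsilon_n$. Summing this recursion gives $(1-\alpha)\sum_{n=N}^m e_n\le e_N+\sum\varepsilon_n$, so $\{e_n\}$ is summable. If $a_n-a_{n-1}\le e_n$, as is the case for $n=N$, the hypothesis gives

$$a_{n+1}-a_n+b_n\le e_{n+1}.$$

By induction, this holds for all $n\ge N$. Hence the nonnegative numbers $a_n+\sum_{k>n}e_k$ decrease by at least $b_n$ at step $n$. They therefore converge, and $b_n\to0$. Since $\sum_{k>n}e_k\to0$, the sequence $\{a_n\}$ converges too. ∎

## 3. Convergence of the inertial subgradient projection algorithm

The following conditions are those of Van Thang (2023).

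**(M1)** $f$ is pseudomonotone, and each $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $H$.

**(M2)** For some $L>0$, we have $\rho(\partial_2f(x,x),\partial_2f(y,y))\le L\|x-y\|$ for all $x\in H$ and $y\in C$.

**(M3)** $Sol(EPs)\ne\emptyset$.

**(M4)** Each $f(x,\cdot)$ is convex and subdifferentiable on $H$.

**Algorithm 1** (Van Thang, 2023). Fix $x^0,x^1\in H$, an initial stepsize $\xi_1>0$, and constants $L^*>L$, $\alpha,\nu\in(0,1)$ and $\gamma\in(0,2)$. Fix summable sequences $\theta_n>0$ and $\mu_n\in(0,1)$, and put $\gamma_n=\gamma+\kappa_n$, where $0<\kappa_n\to0$. For $n=1,2,\dots$, do the following.

*Step 1.* Pick $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x^n-x^{n-1}\|^2\le\mu_n$, and put

$$w^n=x^n+\alpha_n(x^n-x^{n-1}). \tag{3}$$

*Step 2.* Pick $u^n\in\partial_2f(w^n,w^n)$, and put

$$y^n=\Pi_C(w^n-\xi_nu^n),\qquad r^n=w^n-y^n. \tag{4}$$

If $r^n=0$, stop.

*Step 3.* Pick $v^n\in\partial_2f(y^n,y^n)$ with $\|u^n-v^n\|\le L^*\|r^n\|$. Put $d^n=r^n-\xi_n(u^n-v^n)$ and

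$$\tau_n=\gamma_n\frac{\langle r^n,d^n\rangle}{\|d^n\|^2},\qquad x^{n+1}=\Pi_C(w^n-\tau_n\xi_nv^n), \tag{5}$$

$$\xi_{n+1}=\min\Big\{\frac{\nu\|r^n\|}{\|u^n-v^n\|},\ \xi_n+\theta_n\Big\}. \tag{6}$$

Here $\tau_n=0$ if $d^n=0$, and the quotient in (6) is $+\infty$ if $u^n=v^n$.

**Remark 3.** (i) The vectors $u^n,v^n,d^n$ are called $U_{w^n},U_{y^n},\Xi^n$ in Van Thang (2023). The stepsize rule is printed there with $\|x^n-y^n\|$ in the numerator and with no range for $\nu$. However, formulas (9) and (16) of that paper use $\|w^n-y^n\|$, as in our (6), and its argument needs $\nu<1$. Section 4 shows that the theorem fails if either convention is dropped.

(ii) The vector $u^n$ exists by (M4). The vector $v^n$ exists by (M2), because $L\|r^n\|<L^*\|r^n\|$ in Step 3. The quotient in (6) is at least $\nu/L^*$, so by induction $\xi_n\ge\min\{\xi_1,\nu/L^*\}>0$.

(iii) If the algorithm stops, then $w^n=y^n\in C$. By (1) and (2), $0\le\langle u^n,x-w^n\rangle\le f(w^n,x)$ for all $x\in C$, so $w^n\in Sol(EPs)$.

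In the next two lemmas we assume that (M1)–(M4) hold and that the algorithm does not stop.

**Lemma 4.** *(a) For all $n$ and all $x\in C$,*

$$\langle d^n,x-y^n\rangle\le\xi_n\langle v^n,x-y^n\rangle\le\xi_nf(y^n,x). \tag{7}$$

*(b) Fix $q\in(\nu,1)$. Then $\|r^n-d^n\|\le q\|r^n\|$ for all large $n$.*

*Proof.* (a) Since $d^n-\xi_nv^n=(w^n-\xi_nu^n)-y^n$, the first inequality is (1). The second is (2).

(b) We have $\xi_{n+1}\le\xi_n+\theta_n$, so $\{\xi_n\}$ converges by Lemma 2 with $\alpha_n=b_n=0$. The limit is positive by Remark 3(ii), so $\xi_n/\xi_{n+1}\to1$. By (6),

$$\|r^n-d^n\|=\xi_n\|u^n-v^n\|\le\nu\frac{\xi_n}{\xi_{n+1}}\|r^n\|,$$

and (b) follows. ∎

**Lemma 5.** *There are $c>0$ and $N$ such that, for all $n\ge N$ and $p\in Sol(EPs)$,*

$$\|x^{n+1}-p\|^2\le\|w^n-p\|^2-c\|r^n\|^2.$$

*Proof.* Put $\delta=\gamma(2-\gamma)/2$. Take $N$ so large that Lemma 4(b) holds and $\gamma_n(2-\gamma_n)\ge\delta$ for $n\ge N$. Fix such an $n$, write $z=x^{n+1}$, and omit the index except on $\gamma_n$. First,

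$$2\langle r,d\rangle-\|d\|^2=\|r\|^2-\|r-d\|^2\ge(1-q^2)\|r\|^2>0. \tag{8}$$

In particular $\langle r,d\rangle>0$, so $d\neq0$ and $\tau>0$.

By (2) and pseudomonotonicity, $\langle v,p-y\rangle\le f(y,p)\le0$. Using in turn (1) for the projection in (5), this inequality, and (7) with $x=z$, we get

$$\langle w-z,p-z\rangle\le\tau\xi\langle v,p-z\rangle\le\tau\xi\langle v,y-z\rangle\le\tau\langle d,y-z\rangle. \tag{9}$$

Since $y-z=(w-z)-r$, it follows that

$$\begin{aligned}
\|z-p\|^2-\|w-p\|^2&=2\langle w-z,p-z\rangle-\|w-z\|^2\\
&\le2\langle\tau d,w-z\rangle-\|w-z\|^2-2\tau\langle r,d\rangle\\
&\le\tau^2\|d\|^2-2\tau\langle r,d\rangle\\
&=-\gamma_n(2-\gamma_n)\frac{\langle r,d\rangle^2}{\|d\|^2}.
\end{aligned}\tag{10}$$

Finally, $(\langle r,d\rangle-\|d\|^2)^2\ge0$ says that $\langle r,d\rangle^2/\|d\|^2\ge2\langle r,d\rangle-\|d\|^2$. By (8), the lemma holds with $c=\delta(1-q^2)$. ∎

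**Theorem 6.** *Assume (M1)–(M4). Then Algorithm 1, with rule (6) and $\nu\in(0,1)$, either stops at a solution $w^n$ of (EPs) or generates a sequence $\{x^n\}$ that converges weakly to a solution.*

*Proof.* By Remark 3(iii), we may assume that the algorithm does not stop. Let $p\in Sol(EPs)$ and $a_n=\|x^n-p\|^2$. Expanding the square in (3) gives

$$\|w^n-p\|^2=a_n+\alpha_n(a_n-a_{n-1})+\alpha_n(1+\alpha_n)\|x^n-x^{n-1}\|^2.$$

The last term is at most $2\mu_n$, so Lemma 5 yields

$$a_{n+1}+c\|r^n\|^2\le a_n+\alpha_n(a_n-a_{n-1})+2\mu_n\qquad\forall n\ge N.$$

By Lemma 2, $\|x^n-p\|$ converges for every solution $p$, and $r^n\to0$. In particular, $\{x^n\}$ is bounded. Also $d^n\to0$ by Lemma 4(b), and $x^n-y^n\to0$ because $\|w^n-x^n\|^2\le\mu_n\to0$.

Suppose that $x^{n_i}\rightharpoonup\hat x$. Then $y^{n_i}\rightharpoonup\hat x$, so $\hat x\in C$. The sequence $\{y^n\}$ is bounded and $\{\xi_n\}$ is bounded away from zero. Hence (M1) and (7) give, for every $x\in C$,

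$$f(\hat x,x)\ge\limsup_{i\to\infty}f(y^{n_i},x)\ge\lim_{i\to\infty}\frac{\langle d^{n_i},x-y^{n_i}\rangle}{\xi_{n_i}}=0.$$

Thus every weak subsequential limit of $\{x^n\}$ is a solution.

If $p$ and $p'$ are two such limits, then

$$2\langle x^n,p-p'\rangle=\|x^n-p'\|^2-\|x^n-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Evaluating its limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. The bounded sequence $\{x^n\}$ therefore has exactly one weak subsequential limit, and it converges weakly to this solution. ∎

## 4. Illustrative examples

These exact computations justify Remark 3(i). They play no part in the proof above.

Take $H=C=\mathbb R$ and $f(x,y)=x(y-x)$. Then $\partial_2f(x,x)=\{x\}$, conditions (M1)–(M4) hold with $L=1$, and $Sol(EPs)=\{0\}$. If $w^n\ne0$ and $\xi_n\ne1$, then (4) and (5) give

$$y^n=(1-\xi_n)w^n,\qquad u^n-v^n=\xi_nw^n,\qquad x^{n+1}=(1-\gamma_n\xi_n)w^n. \tag{11}$$

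**Example 1** (the condition $\nu<1$ is necessary). Let $x^1=1$, $\alpha_n=0$ and $\xi_1=\nu\ge1$. Then (6) keeps $\xi_n=\nu$. If $\nu=1$, then $d^n=0$ and $x^n=1$ for all $n\geq1$. If $\nu>1$, take $\gamma=2/\nu$. Then (11) gives $|x^{n+1}|>|x^n|$. In neither case does $\{x^n\}$ tend to the solution.

**Example 2** (the printed numerator is a misprint). Replace $\|r^n\|$ by $\|x^n-y^n\|$ in (6). Take $\nu=\alpha=\frac12$, $\gamma=\frac14$, $\kappa_n=\frac1{4n}$, $x^0=0$, $x^1=1$ and any admissible $\{\theta_n\}$. Define

$$\xi_n=10^{-n},\qquad s_n=\xi_n(1-2\xi_{n+1}),\qquad w^n=\frac{x^n}{1-s_n},\qquad x^{n+1}=(1-\gamma_n\xi_n)w^n.$$

We check that this is a run of the altered algorithm. By (11), $x^n-y^n=2\xi_n\xi_{n+1}w^n$, so the altered rule returns exactly $\xi_{n+1}$. Since $\gamma_n\le\frac12$ and $0<w^{n+1}<2w^n$,

$$x^{n+1}-x^n=(s_n-\gamma_n\xi_n)w^n>0.4\,\xi_nw^n,\qquad 0<w^{n+1}-x^{n+1}=s_{n+1}w^{n+1}<0.2\,\xi_nw^n.$$

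Also $0<w^1-x^1<\frac12$. Hence (3) holds with $\alpha_n\in(0,\frac12)$ for every $n$.

The sequence $\{x^n\}$ increases, and $x^n\le\prod_k(1-\xi_k)^{-1}\le\frac98$. So $\mu_n=\frac12(x^n-x^{n-1})^2$ lies in $(0,1)$, is summable, and meets the requirement of Step 1. The run never stops, because $r^n=\xi_nw^n\neq0$. Its limit exceeds $1$ and is not a solution.

## 5. Conclusions

Under (M1)–(M4), with rule (6) and $\nu\in(0,1)$, the weak convergence of Algorithm 1 follows from the scalar Lemma 2, the inequality (7) and completion of squares. The argument covers arbitrary starting points, every positive initial stepsize and all $\alpha\in(0,1)$ and $\gamma\in(0,2)$. Beyond the assumptions, it uses only the three Hilbert space facts listed in Section 2.
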